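# STOCHASTIC CONTINUUM-ARMED BANDITS WITH ADDITIVE MODELS: SHARP MINIMAX REGRET AT EVERY SPARSITY LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax regret of stochastic continuum-armed bandits on $[0,1]^d$ is determined up to constant factors when the mean reward is a sum of at most $s$ univariate $\beta$-Hölder functions. For all $\beta>0$, $1\le s\le d$ and $T\ge1$, it is of order
$$s\,T^{\frac{\beta+1}{2\beta+1}}+s\,(s\wedge T)^{\beta\wedge1}\,T^{1-(\beta\wedge1)}.$$
Cai and Pu (2022) identified the first term as the rate, up to a factor $\ln^3T$, when $s$ is below a small power of $T$, and left larger $s$ open. We remove both the restriction and the logarithm, and show that their rate fails beyond an explicit threshold. The upper bound is attained by an algorithm whose only tuning input is $\beta$.

*Key words and phrases.* Additive model, bandits, minimax lower bound, phase transition, regret, sparsity.

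## 1. Introduction

In a continuum-armed bandit problem (Agrawal (1995), Kleinberg (2004)), a decision maker repeatedly selects a point of a continuous set and collects a noisy reward. Smoothness alone gives regret rates that deteriorate quickly with the dimension. Additivity, a classical remedy in regression (Stone (1985)), restores the one-dimensional exponent of the horizon when few variables matter. This paper determines what happens for an arbitrary number of relevant variables.

### 1.1. Additive stochastic continuum-armed bandits

Let $Y_1(\cdot),Y_2(\cdot),\ldots$ be independent random functions on $[0,1]^d$. The law of $Y_t(x)$ does not depend on $t$, and its mean is
$$f(x)=\sum_{j=1}^d f_j(x^{(j)}).$$
Each $f_j$ is $\beta$-Hölder, and at most $s$ of them are nonzero. In round $t$ an algorithm $\mathcal A$ chooses $X_t$, using its past observations and private randomness, and sees only $Y_t(X_t)$. With $x_*$ a maximizer of $f$, its regret on the instance $\mathbb P$ is
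$$R_T(\mathcal A;\mathbb P)=\mathbb E\sum_{t=1}^T\big[f(x_*)-f(X_t)\big].$$

Write $R_T^*$ for the minimax regret. Theorems 1 and 2 of Cai and Pu (2022) state that
$$R_T^*\ge c\,s\,T^{\frac{\beta+1}{2\beta+1}}\quad\text{for all }s,d,T,\tag{1}$$
$$R_T^*\le C\,s\,T^{\frac{\beta+1}{2\beta+1}}\ln^3T\quad\text{if }s<T^{\frac{\beta(\beta+1)}{(4\beta+1)^2}},\tag{2}$$
with positive constants free of $s,d,T$. The exponent in the restriction on $s$ never exceeds $1/12$. They left open whether (1) is nearly tight for larger $s$.

### 1.2. Main results and our contribution

Put $\bar\beta=\beta\wedge1$ and
$$\psi_\beta(s,T)=s\,T^{\frac{\beta+1}{2\beta+1}}+s\,(s\wedge T)^{\bar\beta}\,T^{1-\bar\beta}.$$
Under the assumptions of Cai and Pu, we prove that $R_T^*\asymp\psi_\beta(s,T)$ uniformly in $s$, $d$ and $T$. This improves their result in three ways.

First, the upper bound holds at every sparsity level. It has no logarithmic factor and no dependence on $d$. The algorithm does not need to know $s$, $T$, the Hölder constant or the noise level.

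Second, the range in which (1) is sharp is exactly
$$s\lesssim T^{\kappa},\qquad \kappa=\frac{\beta+\bar\beta}{2\beta+1}.$$
For Lipschitz components this range is $s\lesssim T^{2/3}$, whereas (2) requires $s<T^{2/25}$.

Third, a new lower bound shows that the regret is of strictly larger order than (1) when $s\gg T^\kappa$. The open question thus has a positive answer below the threshold and a negative answer polynomially above it.

### 1.3. Related literature

To our knowledge, (1) and (2) are the best previous results for this model with general $\beta$, $s$ and $d$. For $d=1$ and $\beta\le1$, discretization combined with the MOSS policy of Audibert and Bubeck (2010) already avoids logarithms; see Hadiji (2019, Proposition 2). Liu, Wang and Singh (2021) treat higher smoothness without additivity, with logarithmic losses. A preprint of Paquier et al. (2026) states a lower bound with an extra logarithmic factor for sequential minimization of Hölder functions. For $d=1$ that statement is incompatible with Theorem 2 below, and for $\beta\le1$ it is already incompatible with the MOSS bound.

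Additive rewards also appear in Bayesian optimization (Kandasamy, Schneider and Póczos (2015)). Finite product action sets are studied by Cohen, Hazan and Koren (2017), Zimmert and Seldin (2018) and Maiti et al. (2025). The bounds in these three papers scale with the range of the total reward, which here is of order $s$, and with the number of all coordinates. A term that persists at vanishing noise, like our second term, is known for linear bandits on ellipsoids (Zhang, Hadiji and Combes (2025)).

Several ingredients of our algorithm are borrowed. Coordinatewise elimination without estimating the support is due to Cai and Pu; for linear rewards, see Lattimore and Szepesvári (2020, Chapter 23). Paired pulls with random signs go back to Spall (1992). Our interpolation nodes are Fekete points, that is, barycentric spanners in the sense of Awerbuch and Kleinberg (2008). Avoiding a union bound by halving the candidates while increasing the precision is an idea of Feige et al. (1994) and Even-Dar, Mannor and Mansour (2006).

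Our lower bound uses the staircase distribution and the Hellinger inequality of Bar-Yossef et al. (2004). Price and Woodruff (2013) brought these tools to adaptive sparse recovery through a reduction to communication in bits. Counting bits would cost a logarithm here, so we use a direct bound on posterior marginals (Lemma 1). Its proof compares the law of the observations with a Gaussian one, as Krieg, Novak and Ullrich (2026) do for Euclidean approximation errors.

### 1.4. Notation and definitions

Let $[K]=\{1,\ldots,K\}$ and $l=\lceil\beta\rceil-1$. The total variation distance is $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\beta,L$ and on $u_1,u_2$ from Assumption 3, as do the constants implicit in $\asymp$ and $\lesssim$.

**Definition 1.** The class $\mathcal H(\beta,L)$ consists of the $l$ times continuously differentiable $g:[0,1]\to\mathbb R$ with $|g^{(l)}(x)-g^{(l)}(x')|\le L|x-x'|^{\beta-l}$ for all $x,x'$. When $\beta\ge1$, $g$ must also be $L$-Lipschitz.

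In particular, $|g(x)-g(x')|\le L|x-x'|^{\bar\beta}$. The *gap* of $x\in[0,1]$ in coordinate $j$ is $\Delta_j(x)=\max f_j-f_j(x)\in[0,L]$. Let $S=\{j:f_j\not\equiv0\}$. Then $f(x_*)-f(x)=\sum_{j\in S}\Delta_j(x^{(j)})$, and $\Delta_j\equiv0$ for $j\notin S$.

### 1.5. Organization

Section 2 presents the lower bound, the algorithm and the upper bound. Section 3 discusses remaining questions. Section 4 contains the proofs.

## 2. Minimax optimal rates for the regret

We work in the model of Cai and Pu (2022).

**Assumption 1.** The mean reward is additive, and $|S|\le s$.

**Assumption 2.** Every $f_j$ lies in $\mathcal H(\beta,L)$.

**Assumption 3.** For constants $u_1>1$ and $u_2>0$, and for all $x$ and $v>0$,
$$\mathbb P(|Y_1(x)-f(x)|\ge v)\le u_1e^{-u_2v^2}.$$

Let $\mathcal P=\mathcal P(s,d,\beta,L,u_1,u_2)$ be the class of such instances, so that $R_T^*=\inf_{\mathcal A}\sup_{\mathbb P\in\mathcal P}R_T(\mathcal A;\mathbb P)$.

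### 2.1. Minimax lower bound

**Theorem 1.** *For all $\beta>0$, $1\le s\le d$ and $T\ge1$,*
$$R_T^*\ge c\,\psi_\beta(s,T).$$

The first term of $\psi_\beta$ is (1). The second comes from the next proposition. It says that locating $s$ maximizers at resolution $1/k$ takes order $sk$ rounds, however small the noise is.

**Proposition 1.** *There are an absolute constant $c_0\in(0,1)$ and a constant $h=h(\beta,L)>0$ with the following property. For each integer $k\ge2$ and $1\le s\le d$, there is a prior on functions satisfying Assumptions 1 and 2 such that, under i.i.d. centered normal noise of any positive variance, every algorithm has*
$$\mathbb E[f(x_*)-f(X_t)]\ge\tfrac18\,h\,s\,k^{-\beta}\qquad\text{for all }t\le1+c_0sk.$$

### 2.2. Algorithm

When all coordinates are explored together, each acts as noise for the others. The algorithm limits this interference in two ways. It moves only a random fraction of the coordinates away from a good *base arm*, and at fine resolutions it tests only points whose gaps are typically small.

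#### 2.2.1. Comparison and knockout

Both subroutines take a base arm $z\in[0,1]^d$, a precision $w\in(0,1]$, and for each $j\in[d]$ a list $x_{j,1},\ldots,x_{j,K}\in[0,1]$. The lists have a common length and may contain repetitions. Put
$$g_{j,a}=f_j(x_{j,a})-f_j(z^{(j)}),\qquad U=\frac1K\sum_{j=1}^d\sum_{a=1}^Kg_{j,a}^2.$$

A *trial with intensity* $q\in(0,1]$ takes two rounds. For every $j$, draw $A_j$ uniformly from $[K]$, and draw $\xi_j$ equal to $1,-1,0$ with probabilities $q/2,q/2,1-q$. All draws are independent. Pull $X^+$ and then $X^-$, where the $j$th coordinate of $X^\pm$ is $x_{j,A_j}$ if $\xi_j=\pm1$, and $z^{(j)}$ otherwise. Record $D$, the first reward minus the second.

The *exploration cost* of the trial is $\sum_j|\xi_j|\Delta_j(x_{j,A_j})$. Its two rounds incur regret at most $f(x_*)-f(z)$ each, plus this cost.

**Compare.**

1. Run $\lceil w^{-2}\rceil$ trials with intensity $1$. Let $\hat v$ be one plus the average of $D^2$.
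2. Run $n=\lceil K\hat vw^{-2}\rceil$ new trials with intensity $q=1/\hat v$, indexed by $t$.
3. For all $j,a$, return $\hat g_{j,a}$, the projection onto $[-1/w,1/w]$ of
$$\frac K{nq}\sum_{t=1}^n\xi_{t,j}\mathbf 1\{A_{t,j}=a\}D_t.$$

**Proposition 2.** *Conditionally on the history before a call of Compare, the following hold.*

(a) *$\mathbb E|\hat g_{j,a}-g_{j,a}|^4\le Cw^4$ for all $j,a$.*

(b) *The call lasts at least $Kw^{-2}$ rounds, and at most $CKw^{-2}(1+U)$ rounds in expectation.*

(c) *Its expected total exploration cost is at most $4w^{-2}\sum_{j,a}\Delta_j(x_{j,a})$.*

Interference therefore lengthens a call, but it does not enter the bound on the exploration cost.

**Knockout.** Here $K$ is a power of two. For $u=0,\ldots,\log_2K-1$, call Compare on the current lists with precision $w2^{-u/4}$. After each call, split every list into consecutive pairs and keep from each pair the entry with the larger estimate. Return the single remaining entry of each list.

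Here and below, ties are broken by a fixed rule.

#### 2.2.2. Our algorithm

Let $\mathcal I_i$ be the partition of $[0,1)$ into the intervals $[(a-1)2^{-i},a2^{-i})$, called *cells of level $i$*. Put $\delta_i=2^{-\beta i}$. The algorithm runs in epochs $m=0,1,\ldots$, and every call in epoch $m$ uses the same base arm $z_m$. Within epoch $m$ we use the thresholds
$$\tau_i=\delta_i2^{(m-i)/4},\qquad 0\le i\le m.$$
To *pad* a list of coordinate $j$ means to append copies of $z_m^{(j)}$.

*Screening step.* For each $j$, let $G_{0,j}$ be the grid of multiples of $2^{-\lceil m(\beta\vee1)\rceil}$ in $[0,1)$. For $i=0,\ldots,m$, do the following.

1. For each $j$ and $I\in\mathcal I_i$, choose $\min\{l+1,|G_{i,j}\cap I|\}$ distinct nodes in $G_{i,j}\cap I$ that maximize the product of their pairwise distances. Pad them to $l+1$ entries. Concatenating over $I$ gives a list of length $(l+1)2^i$.
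2. Call Compare with precision $\delta_i$.
3. On each nonempty $G_{i,j}\cap I$, let $\hat p_{i,j}$ be the Lagrange polynomial interpolating the estimates at the nodes. Set
$$G_{i+1,j}=\{x\in G_{i,j}:\hat p_{i,j}(x)\ge-\tau_i\}.$$

*Selecting step.* For each $j$ and $I\in\mathcal I_m$, let the *candidate* of $I$ be a maximizer of $\hat p_{m,j}$ over $G_{m+1,j}\cap I$, or $z_m^{(j)}$ if this set is empty. Run Knockout on the $2^m$ candidates with precision $\delta_m$. Call the winners $y_{0,j}$.

*Refining step.* This step is used only for $\beta=1$. Let $\bar r=\lfloor m/35\rfloor$. For $r=1,\ldots,\bar r$, do the following.

1. Put $\mathcal I_{m-r}$ in a fresh uniformly random order. Call a cell *live* for $j$ if it meets $G_{m-r+1,j}$.
2. For each $j$, take the first $2^{m-17r}$ live cells, or all live cells if there are fewer. List the $4^r$ multiples of $2^{-m-r}$ in each of them, and pad to length $2^{m-15r}$.
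3. Run Knockout with precision $2^{-m-r}$. Call the winners $y_{r,j}$.

Finally, pad the lists $(z_m^{(j)},y_{0,j},\ldots,y_{\bar r,j})$ to length $2^{\bar r+1}$, and run Knockout on them with precision $2^{-m-\bar r}$.

> **Algorithm 1: $\mathcal A(\beta)$**
>
> Set $z_0=0$. For $m=0,1,2,\ldots$, until the game ends:
>
> 1. Perform the screening step and the selecting step with base arm $z_m$.
> 2. If $\beta\ne1$, set $z_{m+1}=(y_{0,1},\ldots,y_{0,d})$.
> 3. If $\beta=1$, perform the refining step and let $z_{m+1}$ consist of the winners of its final Knockout.

Only the base arm passes from one epoch to the next. A point discarded by mistake is reconsidered in the following epoch, so a constant probability of error per epoch and coordinate is affordable.

### 2.3. Minimax upper bound

**Theorem 2.** *For all $\beta>0$, $1\le s\le d$, $T\ge1$ and $\mathbb P\in\mathcal P$,*
$$R_T(\mathcal A(\beta);\mathbb P)\le C\,\psi_\beta(s,T).$$

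The proof uses Assumption 3 only to bound the fourth moment of the noise. The theorem therefore also holds for heavy-tailed noise with uniformly bounded fourth moments.

### 2.4. Discussion of the minimax regret

Theorems 1 and 2 give three regimes.

**Corollary 1.** *With $\kappa=(\beta+\bar\beta)/(2\beta+1)$, uniformly in $d\ge s$,*
$$R_T^*\asymp\begin{cases}s\,T^{\frac{\beta+1}{2\beta+1}},&1\le s\le T^\kappa,\\ s^{1+\bar\beta}\,T^{1-\bar\beta},&T^\kappa\le s\le T,\\ s\,T,&s\ge T.\end{cases}$$

The rates can be read as follows. Reaching accuracy $\epsilon$ in each coordinate takes about $\epsilon^{-1/\beta}(\epsilon^{-2}+s)$ rounds. The first summand is the time needed to average out the noise. The second is the number of unknown local coefficients, about which each round supplies one equation.

In the middle regime, the regret comes mainly from the finest resolution when $\beta<1$, and from the coarsest when $\beta>1$. For $\beta=1$, each resolution can contribute $s^2$, which suggests an extra factor $\ln(T/s)$. However, no single function is hard at many resolutions. The refining step exploits this fact; see Lemma 5.

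## 3. Discussion

The order of the minimax regret is now known for every $s$, $d$ and $T$. Independence of $d$ and free adaptation to $s$ persist in all three regimes. Knowledge of $\beta$ cannot be dropped in general, by Theorem 3 of Cai and Pu (2022). We have not optimized the dependence of the constants on $L$ or on the noise level.

For components of unequal smoothness, Cai and Pu conjectured the rate $\sum_jT^{(\beta_j+1)/(2\beta_j+1)}$, up to logarithms. Theorem 1 shows that this requires a restriction on the number of components, even when all $\beta_j$ coincide. The full rate for unequal smoothness is not settled here, nor is the rate for large $s$ under their superlevel-set assumption.

## 4. Proofs

### 4.1. Proofs of Proposition 1 and Theorem 1

We first show that a small number of adaptive linear measurements leaves most coordinates of a uniform vector nearly uniform. Let
$$\omega(x)=x+\sqrt{\tfrac x2\ln(12/x)},\qquad0<x\le1.$$
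This function is increasing and tends to $0$ as $x\to0$.

**Lemma 1.** *Let $\theta$ be uniform on a product of $N$ bounded nondegenerate intervals. Let $1\le n\le N$ and $\sigma>0$. Suppose we observe*
$$y_t=\langle v_t,\theta\rangle+\sigma\zeta_t,\qquad t\in[n],$$
*where $v_t$ is a measurable function of $y_1,\ldots,y_{t-1}$, and the $\zeta_t$ are i.i.d. standard normal and independent of $\theta$. Let $\pi_i$ and $\pi_i^y$ be the prior and posterior laws of $\theta_i$. Then*
$$\frac1N\sum_{i=1}^N\mathbb E\,\mathrm{TV}(\pi_i^y,\pi_i)\le\omega(n/N).$$

*Proof.* Rescale the coordinates of $\theta$, subtract known quantities from the observations, and divide by $\sigma$. We may thus assume that $\theta$ is uniform on $[-\frac12,\frac12]^N$ and $\sigma=1$.

Let $A=A(y)$ be the matrix with rows $v_t$, and let $\varphi$ be the standard normal density on $\mathbb R^n$. For $\theta$ in the cube, the joint density of $(\theta,y)$ is $\varphi(y-A\theta)$. Let $p(y)$ be the marginal density of $y$.

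Write $A_B$ for the columns of $A$ indexed by $B\subset[N]$. Expansion in principal minors gives
$$\Gamma:=\det(I_n+AA^\top)=\det(I_N+A^\top A)=\sum_{|B|\le n}\det(A_B^\top A_B),$$
where the empty determinant is $1$. The sum has at most $(eN/n)^n$ terms. Let $B=B(y)$ index a largest one. Integrating over $\theta_B$ with the other coordinates fixed,
$$\int_{\mathbb R^B}\varphi(y-A\theta)\,d\theta_B\le\det(A_B^\top A_B)^{-1/2}\le(eN/n)^{n/2}\,\Gamma^{-1/2}.$$
Hence the posterior density of $(\theta_i)_{i\notin B}$ is at most
$$M(y)=\frac{(eN/n)^{n/2}}{\Gamma^{1/2}\,p(y)}.$$
Its Kullback–Leibler divergence from the uniform law is therefore at most $\ln M(y)$. The divergence from a product law is at least the sum of the marginal divergences. Pinsker's inequality then yields
$$2\sum_{i\notin B}\mathrm{TV}(\pi_i^y,\pi_i)^2\le\ln M(y).\tag{3}$$

Put $\lambda=N/n$ and
$$\tilde p(y)=(2\pi\lambda)^{-n/2}\,\Gamma^{-1/2}\exp\Big\{-\frac{y^\top(I_n+AA^\top)^{-1}y}{2\lambda}\Big\}.$$
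This is a probability density, although $A$ depends on $y$. Indeed, it is the density of $y$ when the same measurement rule is applied to $\theta\sim N(0,\lambda I_N)$ with noise variance $\lambda$. To see this, integrate the joint density over $\theta$ at fixed $y$.

Since $y=A\theta+\zeta$,
$$y^\top(I_n+AA^\top)^{-1}y=\min_{Au+u'=y}\big(|u|^2+|u'|^2\big)\le|\theta|^2+|\zeta|^2.$$
The right side has mean at most $2N$. Also $\mathbb E\ln(\tilde p(y)/p(y))\le0$. Therefore
$$\mathbb E\ln M(y)\le\frac n2\ln\frac{2\pi e\lambda N}n+\frac N\lambda\le n\ln\frac{12N}n.$$
The indices in $B$ contribute at most $n/N$ to the average in the lemma. By (3) and the Cauchy–Schwarz and Jensen inequalities, the others contribute at most $\sqrt{\mathbb E\ln M(y)/(2N)}$. ∎

*Proof of Proposition 1.* By conditioning on its private randomness, we may take the algorithm to be deterministic.

**First step: the prior.** Let $Q_{(b,b')}=[b,b+1]\times[b',b'+1]$. Consider the staircase
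$$(\nu_0,\ldots,\nu_8)=\big((0,0),(1,0),(1,1),(2,1),(2,2),(3,2),(3,3),(4,3),(4,4)\big).$$
For each $e\in[8]$, the union $Q_{\nu_{e-1}}\cup Q_{\nu_e}$ is a rectangle.

For $j\in[s]$, let $J_j$ equal $0$ with probability $1/2$, and each $a\in[k]$ with probability $1/(2k)$. For $j\in[s]$ and $a\in[k]$, let $e_{j,a}$ be uniform on $[8]$. All these labels are independent. Given the labels, draw the pairs $(\theta_{j,a},\theta'_{j,a})$ independently. The pair is uniform on $Q_{(4,0)}$ if $a=J_j$, and uniform on the rectangle numbered $e_{j,a}$ otherwise. Thus $\theta_{j,a}-\theta'_{j,a}$ lies in $[3,5]$ if $a=J_j$, and in $[-1,2]$ otherwise.

Fix a smooth $\phi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and maximum $1$. Set
$$f_j(x)=hk^{-\beta}\sum_{a=1}^k(\theta_{j,a}-\theta'_{j,a})\,\phi(kx-a+1),\qquad j\le s,$$
and $f_j=0$ for $j>s$.

The summands have disjoint supports, so $\sup|f_j^{(i)}|\le C_ihk^{i-\beta}$ with $C_i$ depending only on $i$ and $\phi$. The cases $i=l,l+1$ bound the increments of $f_j^{(l)}$ by a constant times
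$$hk^{l-\beta}\min\{1,k|x-x'|\}\le h|x-x'|^{\beta-l}.$$
The case $i=1$ bounds the Lipschitz constant when $\beta\ge1$. Hence $f_j\in\mathcal H(\beta,L)$ for a small $h=h(\beta,L)$.

Let $I_a=((a-1)/k,a/k)$. By construction,
$$J_j\ne0\ \text{ and }\ x\notin I_{J_j}\quad\Longrightarrow\quad\Delta_j(x)\ge hk^{-\beta}.\tag{4}$$

**Second step: splitting the observations.** We have $f(x)=\langle\Phi(x),\theta\rangle-\langle\Phi(x),\theta'\rangle$ for a known map $\Phi$. Write the noise variance as $2\sigma^2$. Realize the reward in round $u$ as $y_u-y'_u$, where
$$y_u=\langle\Phi(X_u),\theta\rangle+\sigma\zeta_u,\qquad y'_u=\langle\Phi(X_u),\theta'\rangle+\sigma\zeta'_u,$$
with independent standard normal errors. The transcript $\mathcal T=(y_u,y'_u)_{u<t}$ determines $X_1,\ldots,X_t$.

Given the labels, $(\theta,\theta')$ is uniform on a box in $\mathbb R^{2sk}$, and $\mathcal T$ consists of at most $2c_0sk$ adaptive linear measurements. Still given the labels, consider the expected total variation distance between posterior and prior for each of $\theta_{j,a}$ and $\theta'_{j,a}$. Let $\epsilon_{j,a}$ be the sum of these two numbers; it is a function of the labels. Lemma 1 gives
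$$\frac1{sk}\sum_{j,a}\epsilon_{j,a}\le2\omega(c_0).\tag{5}$$
For $t=1$ this is trivial.

**Third step: hiding one large coefficient.** Fix $(j,a)$. Condition on the collection $\mathcal W$ of all labels other than $J_j$ and $e_{j,a}$. For $\nu\in\{0,\ldots,4\}^2$, let $P_\nu$ be the law of $\mathcal T$ when the pair $(j,a)$ is uniform on $Q_\nu$ and all other pairs are drawn as under $J_j=0$. Let $p_\nu$ be its density.

Given $J_j=a$, the transcript has law $P_{(4,0)}$. Given $J_j=0$ and $e_{j,a}=e$, it has law $\frac12(P_{\nu_{e-1}}+P_{\nu_e})$.

In the latter case, the event that the pair lies in $Q_{\nu_e}$ depends on only one of its two coordinates. The prior probability of this event is $1/2$, and its posterior probability is $p_{\nu_e}/(p_{\nu_{e-1}}+p_{\nu_e})$. The mean absolute difference between the two is $\frac12\mathrm{TV}(P_{\nu_{e-1}},P_{\nu_e})$, which is thus at most $\epsilon_{j,a}$. Summing over $e$,
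$$\chi:=\sum_{e=1}^8\mathrm{TV}(P_{\nu_{e-1}},P_{\nu_e})\le16\,\mathbb E[\epsilon_{j,a}\mid J_j=0,\mathcal W].\tag{6}$$

In the experiment defining $P_{(b,b')}$, the vectors $\theta$ and $\theta'$ are independent. The law of $\theta$ does not involve $b'$, and that of $\theta'$ does not involve $b$. At a fixed transcript the arms are fixed, so the likelihood is a function of $\theta$ times a function of $\theta'$. Consequently $p_{(b,b')}=F_bF'_{b'}$ for nonnegative functions $F_b,F'_{b'}$ of the transcript. By the inequality of arithmetic and geometric means,
$$\sqrt{p_{(0,0)}p_{(4,4)}}\le\sqrt{F_0F_4}\,\frac{F'_0+F'_4}2=\frac12\sqrt{p_{(0,0)}p_{(4,0)}}+\frac12\sqrt{p_{(0,4)}p_{(4,4)}}.$$
The left side has integral at least $1-\mathrm{TV}(P_{(0,0)},P_{(4,4)})\ge1-\chi$. The last square root has integral at most $1$. Hence $1-\int\sqrt{p_{(0,0)}p_{(4,0)}}\le2\chi$. The standard bound $\mathrm{TV}(P,Q)^2\le2(1-\int\sqrt{pq})$ now gives
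$$\mathrm{TV}(P_{(0,0)},P_{(4,0)})\le2\sqrt\chi.$$

Each $P_{\nu_e}$ is within $\chi$ of $P_{(0,0)}$. So, given $\mathcal W$, the laws of $\mathcal T$ under $J_j=0$ and $J_j=a$ are within $\min\{1,\chi+2\sqrt\chi\}\le3\sqrt\chi$.

Let $\alpha_{j,a}$ be the distance between these two laws without conditioning on $\mathcal W$. Since $\mathcal W$ is independent of $J_j$, convexity and (6) give $\alpha_{j,a}\le3\sqrt{32\,\mathbb E\epsilon_{j,a}}$. By (5), for a sufficiently small absolute constant $c_0$,
$$\frac1{sk}\sum_{j,a}\alpha_{j,a}\le24\sqrt{\omega(c_0)}\le\frac14.$$

**Fourth step: counting missed intervals.** The intervals $I_a$ are disjoint, so
$$\begin{aligned}\sum_{j=1}^s\mathbb P\big(J_j\ne0,\ X_t^{(j)}\in I_{J_j}\big)&\le\frac1{2k}\sum_{j,a}\Big[\mathbb P\big(X_t^{(j)}\in I_a\mid J_j=0\big)+\alpha_{j,a}\Big]\\&\le\frac s{2k}+\frac s8\le\frac{3s}8.\end{aligned}$$
The expected number of $j$ with $J_j\ne0$ is $s/2$. Thus (4) applies to at least $s/8$ coordinates of $X_t$ on average. ∎

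*Proof of Theorem 1.* Normal noise of variance $1/(2u_2)$ satisfies Assumption 3, and $R_T^*$ is at least the Bayes regret under any prior.

If $\beta<1$, take $k=\max\{2,\lceil T/(c_0s)\rceil\}$. Proposition 1 applies to every $t\le T$ and gives
$$R_T^*\ge c\,sT\min\{1,s/T\}^\beta=c\,s(s\wedge T)^\beta T^{1-\beta}.$$
If $\beta\ge1$, take $k=2$. The proposition applies to at least $\min\{T,2c_0s\}$ rounds and gives $R_T^*\ge c\,s(s\wedge T)$. Combining either bound with (1) proves the theorem. ∎

### 4.2. Proof of Proposition 2

All expectations here are conditional on the history before the call. For independent centered variables $Z_i$,
$$\mathbb E\Big(\sum_iZ_i\Big)^4\le3\Big(\sum_i\mathbb EZ_i^2\Big)^2+\sum_i\mathbb EZ_i^4.\tag{7}$$
In a trial with intensity $q$ we have $D=\sum_j\xi_jg_{j,A_j}+\eta$. Given all $\xi_j$ and $A_j$, the noise $\eta$ is centered and has fourth moment at most $C$. Since $|g_{j,a}|\le L$, it follows that
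$$qU\le\mathbb ED^2\le qU+C,\qquad\mathbb ED^4\le C(1+qU)^2.\tag{8}$$
Thus $\hat v\ge1$ and $\mathbb E\hat v\le C(1+U)$, which proves (b).

A trial has expected exploration cost $qK^{-1}\sum_{j,a}\Delta_j(x_{j,a})$. The intensities of all trials in the call sum to $\lceil w^{-2}\rceil+n/\hat v\le4Kw^{-2}$. This proves (c).

We turn to (a). If $w>1/L$, the error is at most $L+1/w\le2L^2w$. Suppose then that $w\le1/L$. In this case the projection does not increase the error, and the error is always at most $2/w$.

The event $\hat v<U/2$ is impossible if $U\le2$. Otherwise, (8) with $q=1$ gives $\mathbb ED^2\ge U$ and $\mathbb ED^4\le CU^2$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\mathbb Ee^{-\lambda D^2/U}\le e^{-3\lambda/4}$ for a small constant $\lambda>0$. Markov's inequality gives
$$\mathbb P(\hat v<U/2)\le\exp(-\lambda w^{-2}/4).$$
This event contributes at most $(2/w)^4\exp(-\lambda w^{-2}/4)\le Cw^4$ to the fourth moment.

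Now condition on a first stage with $\hat v\ge U/2$, so that $qU\le2$. Put $p=q/K$ and $Z=\xi_j\mathbf 1\{A_j=a\}D$. The other signs and the noise are centered, so $\mathbb EZ=pg_{j,a}$.

The event $\{\xi_j\ne0,A_j=a\}$ has probability $p$. Given this event, $D$ has fourth moment at most $C$, by (7) applied to the other coordinates. Thus $\mathbb EZ^2\le Cp$ and $\mathbb EZ^4\le Cp$. Since $np\ge w^{-2}\ge1$, another application of (7) gives
$$\mathbb E\Big(\frac1{np}\sum_{t=1}^nZ_t-g_{j,a}\Big)^4\le C\,\frac{(np)^2+np}{(np)^4}\le Cw^4.$$
This proves (a). ∎

### 4.3. Proof of Theorem 2

We first prove four lemmas. Let $\mathbb E_m$ and $\mathbb P_m$ be conditional on the history at the start of epoch $m$. Write
$$\|Z\|=(\mathbb E_m|Z|^4)^{1/4},\qquad\Lambda_j=1+\Delta_j(z_m^{(j)})/\delta_m.$$
For a deterministic $\rho\ge\delta_m$, say that lists of length $K$ have *scale* $\rho$ if
$$\frac1K\sum_{a=1}^K\|\Delta_j(x_{j,a})\|^4\le C(\Lambda_j\rho)^4\qquad\text{for every }j.$$
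The constant here will be uniform over all epochs and calls. The *weight* of a call of Compare with scale $\rho$ and precision $w$ is $K\rho^2/w^2$.

When an argument concerns one coordinate, we drop the index $j$ and write $z=z_m^{(j)}$.

**Lemma 2.** *Let Knockout be run with precision $w$ on lists of length $K$ and scale $\rho\ge w$. In each coordinate the winner $y$ satisfies*
$$\Delta(y)\le\min_a\Delta(x_a)+W\quad\text{with}\quad\|W\|\le Cw.$$
*In particular, $\|\Delta(y)\|\le C\Lambda\rho$. All calls made by Knockout have scale $\rho$, and their total weight is at most $CK\rho^2/w^2$.*

*Proof.* View the matches as a binary tree, and fix a leaf $a$. The gap of the winner of a match exceeds that of either participant by at most the sum of the two absolute estimation errors. Let $W_a$ be the total of these sums along the path from $a$ to the root. Every entry on this path has gap at most $\Delta(x_a)+W_a$.

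The list positions along the path are deterministic. By Proposition 2(a) and Minkowski's inequality, the $L^4$ norm of $W_a$, conditional on the history at the start of Knockout, is at most $C\sum_uw2^{-u/4}\le Cw$. A minimizer of $\Delta(x_a)$ is determined by that history, which proves the first claim. The bound on $\|\Delta(y)\|$ follows.

After $u$ halvings, each remaining position lies above exactly $2^u$ leaves. Averaging the bound over the leaves shows that the remaining lists have scale $\rho$, with a constant free of $u$. The weights $K2^{-u/2}\rho^2/w^2$ form a geometric series. ∎

We next record the basic properties of the screening step. Let
$$g(x)=f_j(x)-f_j(z)=\Delta(z)-\Delta(x).$$
For $I\in\mathcal I_i$, put $E_I=\max_{x\in G_i\cap I}|\hat p_i(x)-g(x)|$, with $E_I=0$ if $G_i\cap I$ is empty. We claim that
$$\|E_I\|\le C\delta_i.\tag{9}$$

If $|G_i\cap I|\le l$, every point is a node, and Proposition 2(a) gives (9). Otherwise, each Lagrange basis polynomial is a ratio of Vandermonde determinants. By the choice of nodes, its absolute value on $G_i\cap I$ is at most $1$. Taylor's theorem supplies a polynomial of degree at most $l$ within $L\delta_i$ of $g$ on $I$, and interpolation reproduces this polynomial. So $E_I$ is at most $(l+2)L\delta_i$ plus the sum of the $l+1$ absolute estimation errors. This proves (9).

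A point $x\in G_{i+1}\cap I$ has $g(x)\ge-\tau_i-E_I$. Hence
$$\Delta(x)\le H_I:=\Delta(z)+\tau_i+E_I,\qquad\|H_I\|\le\Delta(z)+C\tau_i\le C\Lambda\tau_i.\tag{10}$$
For $\beta=1$ and $I\in\mathcal I_{m-r}$, put $H'_I=H_I+L2^{r-m}$. Since $\tau_{m-r}\le2^{2r-m}$, the Lipschitz property gives
$$\sup_I\Delta\le H'_I\ \text{ if $I$ is live},\qquad\|H'_I\|\le\Delta(z)+C2^{2r-m}.\tag{11}$$

**Lemma 3.** *Let $N_m$ be the number of rounds in epoch $m$, and let $\Xi_m$ be its total exploration cost. Then $N_m\ge2^m\delta_m^{-2}$, and*
$$\mathbb E_mN_m\le C2^m\Big(\delta_m^{-2}+\sum_{j\in S}\Lambda_j^2\Big),\qquad\mathbb E_m\Xi_m\le C2^m\delta_m^{-1}\sum_{j\in S}\Lambda_j.$$

*Proof.* The lower bound follows from Proposition 2(b) applied to screening level $m$. We show next that the calls of the epoch have total weight at most $C2^m$.

At screening level $0$, all gaps are at most $L\le L\tau_0$. At level $i\ge1$, the entries belonging to a cell have gaps at most $H_{I'}$, where $I'$ is its parent. This includes the padding. By (10), level $i$ has scale $\tau_i$. Its weight is $(l+1)2^i2^{(m-i)/2}$, and these weights sum to at most $C2^m$.

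The candidate of $I\in\mathcal I_m$ has gap at most $H_I$. So the selecting step has scale $\delta_m$ and, by Lemma 2, total weight at most $C2^m$.

In refinement $r$, the average of $\Delta^4$ over the list is at most
$$\Delta(z)^4+2^{17r-m}\sum_{I\in\mathcal I_{m-r}}(H'_I)^4.$$
By (11), its conditional mean is at most $C2^{16r}(\Lambda2^{2r-m})^4$. The scale is therefore $2^{6r-m}$, and the total weight is at most $C2^{m-15r}2^{14r}=C2^{m-r}$. By Lemma 2, the final Knockout has scale $2^{6\bar r-m}$ and total weight at most $C2^{15\bar r}\le C2^m$. This establishes the bound on the total weight.

Consider a call of scale $\rho$. We have $|g_{j,a}|\le\Delta_j(x_{j,a})+\Delta_j(z_m^{(j)})$, and both gaps vanish for $j\notin S$. Hence $\mathbb E_mU\le C\rho^2\sum_{j\in S}\Lambda_j^2$. By Proposition 2, the expected length and exploration cost of the call are at most
$$C\frac{K\rho^2}{w^2}\Big(\rho^{-2}+\sum_{j\in S}\Lambda_j^2\Big)\qquad\text{and}\qquad C\frac{K\rho^2}{w^2}\,\rho^{-1}\sum_{j\in S}\Lambda_j,$$
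respectively. Use $\rho\ge\delta_m$ and sum over the calls. ∎

Define the unconditional moments $\mu_{m,j}=\big(\mathbb E\,\Delta_j(z_m^{(j)})^4\big)^{1/4}$.

**Lemma 4.** *For every $j$ and $m$,*
$$\|\Delta_j(z_{m+1}^{(j)})\|\le2^{-\beta-2}\Delta_j(z_m^{(j)})+C\delta_m.\tag{12}$$
*Consequently $\mu_{m,j}\le C\delta_m$.*

*Proof.* Fix any $x\in G_0$ with $\Delta(x)\le(1+L)\delta_m$. Let $I_i$ be the cell of level $i$ containing $x$, and put $B_i=\Delta(x)+E_{I_i}$. Then $\|B_i\|\le C\delta_i$ by (9).

If $x\in G_i\setminus G_{i+1}$, then $\Delta(z)-\Delta(x)-E_{I_i}\le\hat p_i(x)<-\tau_i$. That is,
$$\Delta(z)+\tau_i<B_i.\tag{13}$$
By Markov's inequality, this has probability at most $C(\delta_i/\tau_i)^4=C2^{i-m}$. For every integer $r\ge0$, it follows that
$$\mathbb P_m(x\text{ is removed at some level }i\le m-r)\le C2^{-r}.\tag{14}$$

Now let $x$ maximize $f_j$ over $G_0$. The mesh of the grid ensures $\Delta(x)\le L\delta_m$. Let $y$ be the candidate of $I_m$. If $x\in G_{m+1}$, then $\Delta(y)\le\Delta(x)+2E_{I_m}$. In every case $\Delta(y)\le H_{I_m}$. Thus
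$$\Delta(y)\le\Delta(z)\mathbf 1\{x\notin G_{m+1}\}+(1+L)\delta_m+2E_{I_m}.$$
For removal at a level $i\le m-r$, use (14). For removal at a later level $i$, use $\Delta(z)<B_i$ from (13). Since the $\delta_i$ with $m-r<i\le m$ sum to at most $C2^{\beta r}\delta_m$, we obtain
$$\|\Delta(y)\|\le C2^{-r/4}\Delta(z)+C2^{\beta r}\delta_m.$$
Choose a constant $r$ for which the first coefficient is at most $2^{-\beta-2}$.

By Lemma 2, passing from $y$ to the winner of the selecting step adds at most $C\delta_m$ to the norm. For $\beta=1$, the final Knockout adds at most another $C\delta_m$. This proves (12).

Taking unconditional $L^4$ norms gives $\mu_{m+1,j}/\delta_{m+1}\le\frac14\mu_{m,j}/\delta_m+C$. Since $\mu_{0,j}\le L$, the last claim follows. ∎

**Lemma 5.** *If $\beta=1$, then $\sum_{m\ge0}2^m\mu_{m,j}\le C$ for every $j$.*

*Proof.* Let $V(t)$ be the Lebesgue measure of $\{x\in[0,1]:\Delta(x)\le t\}$. Call an integer $r\ge1$ *favorable* for $m$ if $m\ge35r$ and at least one of the following holds:
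$$\text{(i)}\ \ V(2^{7r-m})\le2^{-17r},\qquad\qquad\text{(ii)}\ \ V(2^{-m-r})>2^{-17r}.$$
This notion depends only on $f_j$, not on the data.

**First step: counting unfavorable epochs.** Fix $r$. If both (i) and (ii) fail, the nonincreasing sequence $n\mapsto V(2^{-n})$ exceeds $2^{-17r}$ at $n=m-7r$ but not at $n=m+r$. This happens for at most $8r$ values of $m$. Including the epochs $m<35r$,
$$\#\{m\ge0:r\text{ is not favorable for }m\}\le43r.\tag{15}$$

**Second step: the gain in a favorable epoch.** Write $z'=z_{m+1}^{(j)}$. We show that there is a constant integer $r_*\ge1$ such that
$$\|\Delta(z')\|\le\tfrac14\Delta(z)+C2^{-m-r}\tag{16}$$
whenever $r\ge r_*$ is favorable for $m$.

If $\Delta(z)>2^{2r-m}$, then (12) gives $\|\Delta(z')\|\le(\frac18+C4^{-r})\Delta(z)$, which suffices for large $r_*$. Assume from now on that $\Delta(z)\le2^{2r-m}$.

Call a cell of level $m-r$ *good* if its closure contains a point of gap at most $2^{-m-r}$. The number $n_{\rm g}$ of good cells is deterministic, and
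$$n_{\rm g}\ge\max\{1,\ 2^{m-r}V(2^{-m-r})\}.$$
A good cell contains a multiple of $2^{-m}$ with gap at most $(1+L)2^{-m}$. It also contains a multiple of $2^{-m-r}$ with gap at most $(1+L)2^{-m-r}$.

Let $I^*$ be the first good cell in the random order of refinement $r$. This order is independent of the screening step. So (14) gives
$$\mathbb P_m(I^*\text{ is not live})\le C2^{-r}.\tag{17}$$

Let $n_{\rm live}$ be the number of live cells. A cell that is not good precedes $I^*$ with probability $1/(n_{\rm g}+1)$, independently of whether it is live. By Markov's inequality,
$$\mathbb P_m\big(\text{at least }2^{m-17r}\text{ live cells precede }I^*\big)\le2^{17r-m}\,\frac{\mathbb E_mn_{\rm live}}{n_{\rm g}}.\tag{18}$$

In case (ii), $n_{\rm live}/n_{\rm g}\le2^{17r}$. The right side of (18) is then at most $2^{34r-m}\le2^{-r}$.

In case (i), note that a live cell $I$ either lies in $\{\Delta\le2^{7r-m}\}$ or has $H'_I>2^{7r-m}$. By (11) and the assumption on $\Delta(z)$, the latter event has probability at most $C2^{-20r}$. Hence
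$$\mathbb E_mn_{\rm live}\le2^{m-r}\big(2^{-17r}+C2^{-20r}\big),$$
and the right side of (18) is at most $C2^{-r}$.

By (17) and (18), the cell $I^*$ is used in refinement $r$ except on an event $F$ with $\mathbb P_m(F)\le C2^{-r}$. Outside $F$, the list of that refinement contains a point of gap at most $(1+L)2^{-m-r}$. The final list contains both $z$ and the winner of refinement $r$, and $r\le\bar r$. Two applications of Lemma 2 therefore give
$$\Delta(z')\le\Delta(z)\mathbf 1_F+W,\qquad\|W\|\le C2^{-m-r}.$$
Thus $\|\Delta(z')\|\le C2^{-r/4}\Delta(z)+C2^{-m-r}$, which proves (16) for large $r_*$.

**Third step: summation.** Let $r_m$ be the largest $r\ge r_*$ that is favorable for $m$, and set $r_m=0$ if there is none. By (15),
$$\sum_{m\ge0}2^{-r_m}\le43r_*+\sum_{r\ge r_*}43(r+1)2^{-r}\le C.$$
Inequality (16), or (12) when $r_m=0$, yields
$$2^{m+1}\mu_{m+1,j}\le\tfrac12\,2^m\mu_{m,j}+C2^{-r_m}.$$
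Iterating from $\mu_{0,j}\le L$ and summing over $m$ proves the lemma. ∎

*Proof of Theorem 2.* If $s>T$, the trivial bound $R_T\le LsT$ suffices. Assume $s\le T$, and for the analysis let the algorithm run forever.

Let $m_T$ be the least integer $m\ge0$ with $2^{m(2\beta+1)}\ge T$. By Lemma 3, the first $T$ rounds belong to epochs $0,\ldots,m_T$. Therefore
$$R_T\le\sum_{m=0}^{m_T}\Big\{\mathbb E\,\Xi_m+\mathbb E\Big[(T\wedge N_m)\sum_{j\in S}\Delta_j(z_m^{(j)})\Big]\Big\}.\tag{19}$$

Put $\mu_m=\sum_{j\in S}\mu_{m,j}$. Lemma 4 gives $\mu_m\le Cs\delta_m$ and $\mathbb E\Lambda_j^4\le C$ in every epoch. By Lemma 3, $\mathbb E\,\Xi_m\le Cs2^{m(\beta+1)}$.

The base arm is known at the start of its epoch. Lemma 3 and the Cauchy–Schwarz inequality thus give
$$\mathbb E\Big[N_m\sum_{j\in S}\Delta_j(z_m^{(j)})\Big]\le C2^m(\delta_m^{-2}+s)\,\mu_m.$$
The second expectation in (19) is also at most $T\mu_m$. Combining these bounds,
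$$R_T\le Cs\sum_{m=0}^{m_T}2^{m(\beta+1)}+C\sum_{m\ge0}\min\{T,s2^m\}\,\mu_m.$$
Since $2^{m_T}\le2T^{1/(2\beta+1)}$, the first term is at most $CsT^{(\beta+1)/(2\beta+1)}$. For the second term there are three cases.

- If $\beta<1$, split the sum at $2^m=T/s$ and use $\mu_m\le Cs2^{-\beta m}$. Both geometric series are at most $Cs^{1+\beta}T^{1-\beta}$.
- If $\beta>1$, the sum is at most $Cs^2\sum_m2^{m(1-\beta)}\le Cs^2$.
- If $\beta=1$, Lemma 5 bounds it by $s\sum_{j\in S}\sum_m2^m\mu_{m,j}\le Cs^2$.

In every case $R_T\le C\psi_\beta(s,T)$. ∎

## References

AGRAWAL, R. (1995). The continuum-armed bandit problem. *SIAM J. Control Optim.* **33** 1926–1951.

AUDIBERT, J.-Y. and BUBECK, S. (2010). Regret bounds and minimax policies under partial monitoring. *J. Mach. Learn. Res.* **11** 2785–2836.

AWERBUCH, B. and KLEINBERG, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* **74** 97–114.

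BAR-YOSSEF, Z., JAYRAM, T. S., KUMAR, R. and SIVAKUMAR, D. (2004). An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.* **68** 702–732.

CAI, T. T. and PU, H. (2022). Stochastic continuum-armed bandits with additive models: Minimax regrets and adaptive algorithm. *Ann. Statist.* **50** 2179–2204.

COHEN, A., HAZAN, T. and KOREN, T. (2017). Tight bounds for bandit combinatorial optimization. arXiv:1702.07539.

EVEN-DAR, E., MANNOR, S. and MANSOUR, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Mach. Learn. Res.* **7** 1079–1105.

FEIGE, U., RAGHAVAN, P., PELEG, D. and UPFAL, E. (1994). Computing with noisy information. *SIAM J. Comput.* **23** 1001–1018.

HADIJI, H. (2019). Polynomial cost of adaptation for X-armed bandits. arXiv:1905.10221.

KANDASAMY, K., SCHNEIDER, J. and PÓCZOS, B. (2015). High dimensional Bayesian optimisation and bandits via additive models. In *International Conference on Machine Learning* 295–304.

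KLEINBERG, R. (2004). Nearly tight bounds for the continuum-armed bandit problem. *Adv. Neural Inf. Process. Syst.* **17** 697–704.

KRIEG, D., NOVAK, E. and ULLRICH, M. (2026). On the power of adaption and randomization 2: Non-symmetric convex sets. arXiv:2610.33733.

LATTIMORE, T. and SZEPESVÁRI, C. (2020). *Bandit Algorithms*. Cambridge Univ. Press.

LIU, Y., WANG, Y. and SINGH, A. (2021). Smooth bandit optimization: Generalization to Hölder space. In *International Conference on Artificial Intelligence and Statistics* 2206–2214.

MAITI, A., FAN, Z., JAMIESON, K., RATLIFF, L. J. and FARINA, G. (2025). Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461.

PAQUIER, T., TSYBAKOV, A. B., PORTIER, F. and KALAN, M. M. (2026). Minimax optimality for sequential gradient-free minimization of smooth functions and their derivatives. arXiv:2609.18678.

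PRICE, E. and WOODRUFF, D. P. (2013). Lower bounds for adaptive sparse recovery. In *ACM–SIAM Symposium on Discrete Algorithms*. arXiv:1205.3518.

SPALL, J. C. (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control* **37** 332–341.

STONE, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13** 689–705.

ZHANG, R., HADIJI, H. and COMBES, R. (2025). Linear bandits on ellipsoids: Minimax optimal algorithms. In *Conference on Learning Theory*.

ZIMMERT, J. and SELDIN, Y. (2018). Factored bandits. arXiv:1807.01488.
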